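# Close to optimal junction trees from a single elimination list

Claude

*Autonomous unpublished manuscript*

## Abstract

Becker and Geiger showed that a junction tree whose largest clique is within a factor 11/3 of the optimum $k$ can be found in time $2^{4.66k}$ times a polynomial in the number $n$ of vertices. We give a short, self-contained proof of a stronger statement. The algorithm is one loop over a list of eliminated vertices: it takes a minimum cut off the list and puts a larger number of vertices on it. It makes any prescribed set $W$ a clique and creates no clique larger than $\max(2k+|W|/2,\;k+|W|)$. For $|W|=O(k)$ its complexity is $O(2^{4.66k}n^3)$. The same proof covers unequal state spaces, with a complexity that is exponential only in the unweighted parameter $k$.

## 1 Introduction

Exact inference in a Bayesian network is commonly carried out on a junction tree [LS88], at a cost exponential in the size of the tree's largest clique. Following Becker and Geiger [BG96], we call the least possible size of this clique the *cliquewidth* of the graph. It equals the treewidth plus one.

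The main result of [BG96] (Theorem 3, with the analysis in Section 4) is an algorithm that receives a graph $G$, an integer $k$ and a vertex set $W$ with $|W|<(\alpha+1)k$, where $\alpha\ge1$. It either reports correctly that the cliquewidth exceeds $k$, or triangulates $G$ so that $W$ is a clique and all cliques have fewer than $(2\alpha+1)k$ vertices. For $\alpha=4/3$ the complexity is $O(2^{4.66k}n\cdot poly(n))$, where $poly(n)$ is the cost of solving a linear program.

Earlier proofs of such results follow two patterns. The first is the recursion of Robertson and Seymour [RS95], which gives a factor of 4 using ordinary minimum cuts. Becker and Geiger reach 11/3 by calling an approximation algorithm for 3-way vertex cuts [GVY94], and Amir [Am10] obtains this factor faster. Bodlaender et al. [BDD+16] reach a factor of 3 by finding the cuts through dynamic programming on a coarser junction tree. However, tables with four labels per vertex on cliques of size $3k$ have $2^{6k}$ entries, so this route does not directly give the complexity above.

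The second pattern improves a complete junction tree by an operation of Bellenbaum and Diestel [BD02]. A large clique becomes the root, the tree is copied once for each side of a cut, the cut is inserted along paths of each copy, and the copies are glued together. Korhonen [Ko21] observes that this gives a factor of 3, and refines it to a factor of 2. Progress is measured by counting large cliques or by a potential function [CKL+21, Ko21, BFK24], and in [Ko21] ties between minimum cuts are broken by their distance from the root. These results do not treat a prescribed set $W$.

We keep the exchange argument behind the second pattern (see [Ko21, Lemma 3.2]) but apply it to a partial elimination list. The operation on trees then becomes the deletion of a few entries from the list. Any minimum cut will do, and the measure of progress is the length of the list. The factor 2 obtained for $W=\emptyset$ is Korhonen's. Our contribution is the algorithm and its proof, which give this factor, the prescribed clique and the weighted theorems of [BG96] together.

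Section 2 recalls two standard facts. Section 3 presents the algorithm and proves its guarantee, and Section 4 bounds its complexity. Section 5 adds weights, and Section 6 compares the proof with its predecessors.

## 2 Junction Trees and Elimination

Throughout, $G=(V,E)$ is an undirected graph with $n$ vertices, and $N(C)$ is the set of vertices outside $C$ that have a neighbor in $C$. A *triangulation* of $G$ is a chordal graph obtained from $G$ by adding edges.

**Definition** A *junction tree* of $G$ is a tree with a *bag* $K_t\subseteq V$ at each node $t$, such that every vertex and every edge of $G$ lies in some bag, and the nodes whose bags contain any given vertex form a subtree.

We allow one bag to contain another. As is well known, $G$ has a junction tree with bags of size at most $k$ exactly when it has a triangulation with cliques of size at most $k$.

In a rooted junction tree, let $D_t$ be the union of the bags at $t$ and below it. If $c$ is a child of $t$, then a vertex of $D_c\setminus K_t$ occurs only in the subtree of $c$. This gives the first fact.

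**(F1)** *The set $V\setminus D_t$ and the sets $D_c\setminus K_t$, for the children $c$ of $t$, partition $V\setminus K_t$. No edge joins two of these sets.*

**Definition** Let $L$ be a list of distinct vertices and let $v\in L$. Let $C_v$ be the component containing $v$ in the subgraph of $G$ induced by $v$ and its predecessors in $L$. The *elimination clique* of $v$ is $K_v=\{v\}\cup N(C_v)$.

This is the clique created at $v$ when vertices are eliminated in the order $L$ [RTL76]. It contains no predecessor of $v$, and it does not change when vertices are appended to $L$. Let $H(L)$ be the graph on $V$ that joins every $v\in L$ to $N(C_v)$ and makes $V\setminus L$ a clique.

**(F2)** *$H(L)$ is a triangulation of $G$, and each of its cliques lies in $V\setminus L$ or in some $K_v$.*

To see this, order $V\setminus L$ after $L$. The later neighbors of $v\in L$ in $H(L)$ form the set $N(C_v)$, which includes its later neighbors in $G$. Let $u,u'\in N(C_v)$, with $u$ before $u'$. Either both lie outside $L$, or $C_v\subseteq C_u$ and hence $u'\in N(C_u)$. So the later neighbors of every vertex form a clique. Both claims follow by considering the first vertex of a cycle or of a clique.

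## 3 The Triangulation Algorithm

Greedy elimination can fail because an early mistake is never corrected. Our algorithm takes back up to $k$ eliminations in each iteration, while making more new ones than it takes back. The vertices of $W$ never enter the list.

**Definition** Fix $G$, $W$ and $k$. Let $L$ be a list disjoint from $W$, and let $Q=V\setminus(L\cup W)$. An *$L$-decomposition* is a partition $(X,A_1,A_2,A_3,B)$ of $V$ into possibly empty sets, such that no edge joins two of the *parts* $A_1,A_2,A_3,B$, and

1. $|Q\setminus B|>k$;
2. $|A_i\setminus L|\le k+|W|/2$ for $i=1,2,3$.

The set $X$ is its *cut*. An $L$-decomposition is *minimum* if no $L$-decomposition has a smaller cut.

The algorithm appears in Figure 1.

```
ALGORITHM Eliminate(G, W, k)

L ← the empty list;  Q ← V \ W
while |Q| > k do
    if no L-decomposition has |X| ≤ k then return "cliquewidth > k"
    let (X, A1, A2, A3, B) be a minimum L-decomposition
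    delete the vertices of X from L
    append the vertices of Q ∩ (A1 ∪ A2 ∪ A3) to L, in any order
    Q ← V \ (L ∪ W)
return H(L)
```

Figure 1: The elimination algorithm

As an illustration, let $G$ be a star with center $c$ and leaves $a,b,d$, and take $k=2$ and $W=\emptyset$. Suppose $L=(c)$, so that $K_c=V$. The cut $X=\{c\}$, with one leaf in each $A_i$, gives a minimum $L$-decomposition. One iteration turns the list into $(a,b,d)$, whose elimination cliques have size 2.

Lemma 1 shows that a report of failure is correct. Lemma 2 shows that the deletion does no harm to the vertices that stay on the list.

**Lemma 1** *If $G$ has cliquewidth at most $k$ and $|Q|>k$, then some $L$-decomposition has $|X|\le k$.*

**Proof:** Take a junction tree with bags of size at most $k$. Replace nodes of high degree by paths of copies, so that all degrees are at most 3. Assign each vertex of $W$ to one node whose bag contains it. Root the tree at a centroid, that is, a node none of whose branches is assigned more than $|W|/2$ vertices. As in [RS86], one is found by walking toward such a branch for as long as there is one.

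Let $t$ be a lowest node with $|Q\cap D_t|>k$. It exists because the root satisfies this inequality. Put $X=K_t$ and $B=V\setminus D_t$. Let the $A_i$ be the sets $D_c\setminus K_t$ for the at most three children $c$ of $t$, adding empty sets if needed. By (F1), no edge joins two parts. Condition 1 holds by the choice of $t$. Each $A_i$ contains at most $k$ vertices of $Q$ because $t$ is lowest, and at most $|W|/2$ vertices of $W$ by the choice of the root. This gives condition 2. $\square$

**Lemma 2** *Deleting the cut $X$ of a minimum $L$-decomposition from $L$ does not increase $|K_v|$ for any $v\in L\setminus X$.*

**Proof:** Let $P$ be the part that contains $v$. Write $C=C_v$ and $N=N(C)$, both taken before the deletion.

Form a new partition by moving all of $C$ into $P$ and all of $N\setminus P$ into $X$. An edge that meets $C$ now has both ends in $P$ or in the cut. Every vertex outside $C$ has either stayed in place or entered the cut. Hence there is still no edge between two parts. Since $C\subseteq L$, conditions 1 and 2 also still hold. The new cut is $(X\setminus(C\cup N))\cup(N\setminus P)$, so the minimality of $X$ gives
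$$|X\cap(C\cup N)|\le|N\setminus P|.$$

Let $C'$ be the set $C_v$ after the deletion. It is the component of $v$ in $G[C\setminus X]$, and it lies in $P$. Thus a vertex of $N(C')$ lies in $C\cup N$, lies in $P\cup X$, and does not lie in $C\setminus X$. Consequently,
$$|N(C')|\le|N\cap P|+|X\cap(C\cup N)|\le|N\cap P|+|N\setminus P|=|N|.\qquad\square$$

**Theorem 3** *For every graph $G$, set $W\subseteq V$ and integer $k\ge1$, Eliminate$(G,W,k)$ stops within $n$ iterations. It either reports correctly that the cliquewidth exceeds $k$, or returns a triangulation in which $W$ is a clique and no clique has more than*
$$\max\bigl(2k+|W|/2,\;k+|W|\bigr)$$
*vertices. If $\alpha\ge1$ and $|W|<(\alpha+1)k$, this bound is less than $(\alpha+2)k\le(2\alpha+1)k$.*

**Proof:** A report of failure is correct by Lemma 1. Any other iteration has $|X|\le k$ and replaces $Q$ by a subset of $X\cup(Q\cap B)$. Since $|X|\le k<|Q\setminus B|$, the size of $Q$ decreases.

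We show that $|K_v|\le2k+|W|/2$ for every listed vertex $v$ after each iteration. For vertices that stay on the list, Lemma 2 preserves this bound. Let $v\in A_i$ be newly appended, and let $L$ denote the old list. The new list avoids $X$, so $C_v\subseteq A_i$ and $K_v\subseteq X\cup A_i$. All vertices of $A_i\cap L$ precede $v$, so in fact $K_v\subseteq X\cup(A_i\setminus L)$. The bound follows from condition 2.

When the loop ends, the unlisted vertices form the set $Q\cup W$, of size at most $k+|W|$. Now (F2) gives the stated triangulation. The last assertion holds because $2+(\alpha+1)/2\le\alpha+2$ for $\alpha\ge1$. $\square$

## 4 Implementation and Complexity

A minimum $L$-decomposition can be found by one pass over any junction tree of $G$, which need not be related to $L$ or $W$. The algorithm supplies such a tree for itself by adding the vertices of $G$ one at a time. Both devices are standard: see [BDD+16, Ko21] for the first, and [RSV04] for the second, which is called iterative compression.

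**Theorem 4** *The output described in Theorem 3 can be computed in time $25^k(k+|W|)^{O(1)}n^3$. For fixed $\alpha\ge1$ and $|W|<(\alpha+1)k$, this is $O(2^{4.66k}n^3)$.*

**Proof:** Suppose first that we have a rooted junction tree of $G$ with at most $n$ nodes and with bags of size at most $2k+1$. Call a labeling of a vertex set by $X,A_1,A_2,A_3,B$ *legal* if no edge joins two different parts. Its *profile* on a subset consists of the five counts
$$|X|,\quad|Q\setminus B|,\quad|A_1\setminus L|,\quad|A_2\setminus L|,\quad|A_3\setminus L|,$$
taken within that subset and capped at $k+|W|+1$. Profiles add, subject to the cap, over disjoint subsets.

For each node $t$ and each legal labeling of $K_t$, we store the profiles on $D_t\setminus K_t$ of all its legal extensions to $D_t$. Such an extension consists of independent choices, one for each child $c$, of a legal labeling of $D_c$ that agrees with the given one on $K_c\cap K_t$. So we project the table of each child onto $K_c\cap K_t$, adding in the profile on $K_c\setminus K_t$, and then form all sums of the children's profiles, one child at a time. This costs $5^{2k+1}(k+|W|)^{O(1)}$ per node and per tree edge. At the root we add the profile of the root bag. Among the entries satisfying conditions 1 and 2 and $|X|\le k$, if there are any, we take one with least $|X|$ and trace its labeling back. A whole run of *Eliminate* therefore takes time $25^k(k+|W|)^{O(1)}n^2$.

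To obtain the tree, write $V=\{v_1,\dots,v_n\}$ and $G_i=G[\{v_1,\dots,v_i\}]$. The graph $G_1$ has a junction tree with a single bag. Given a junction tree of $G_{i-1}$ with bags of size at most $2k$, add $v_i$ to every bag, and use the result to run *Eliminate*$(G_i,\emptyset,k)$. If this run fails, then $G_i$, and hence $G$, has cliquewidth greater than $k$. Otherwise it returns a triangulation of $G_i$ with cliques of size at most $2k$. This triangulation has $O(kn)$ edges. It is built by $n$ graph searches, and a junction tree on its at most $n$ maximal cliques is found in linear time [TY84].

Finally, we use the tree of $G_n=G$ to run *Eliminate*$(G,W,k)$. There are $n$ runs in all. The second bound follows from $\log_2 25<4.65$. $\square$

Theorems 3 and 4 together give the theorem of Becker and Geiger, with $n^3$ in place of $n$ times the cost of linear programming. When the cliquewidth is unknown, we try $k=1,2,\dots$ with $W=\emptyset$. The first success is within a factor 2 of the optimum, and the total time obeys the same bound.

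## 5 The Weighted Problem

Give each vertex a weight $w(v)\ge0$, and let $w(S)$ be the total weight of a set $S$. In a Bayesian network, $w(v)$ is the logarithm of the number of states of $v$. The *weighted cliquewidth* is the least possible weight of the heaviest bag of a junction tree. Let *W-Eliminate*$(G,W,m)$ be the algorithm of Section 3 with every cardinality replaced by a weight and with $k$ replaced by a real number $m>0$.

**Theorem 5** *W-Eliminate$(G,W,m)$ either reports correctly that the weighted cliquewidth exceeds $m$, or returns a triangulation in which $W$ is a clique and no clique weighs more than $\max(2m+w(W)/2,\;m+w(W))$. If $\alpha\ge1$ and $w(W)<(\alpha+1)m$, this is less than $(\alpha+2)m\le(2\alpha+1)m$.*

**Proof:** The inequalities of Section 3 use only that cardinality is additive and nonnegative, so they hold for $w$. The loop ends because $w(Q)$ strictly decreases. $\square$

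This contains the guarantee of [BG96, Theorem 4]. The tables of Section 4 can still be computed on an *unweighted* junction tree, which leads to the following complexity.

**Theorem 6** *Let $G$ have cliquewidth $k$, and let $0<\varepsilon\le1$. The output of Theorem 5, with its bound increased by $\varepsilon m$, can be computed in time $25^k(n/\varepsilon)^{O(1)}$. Within the same time one can find a junction tree whose heaviest bag weighs at most $2+\varepsilon$ times the weighted cliquewidth.*

**Proof:** First find a junction tree with bags of at most $2k$ vertices, as in Section 4. If some vertex weighs more than $m$, report failure. Otherwise put $\delta=\varepsilon m/n$, and run *W-Eliminate* with the weights $w'(v)=\lfloor w(v)/\delta\rfloor$ and the threshold $m/\delta$.

Every set $S$ satisfies
$$\delta w'(S)\le w(S)\le\delta w'(S)+\varepsilon m.$$
Hence a failure is correct for $w$, and a success meets the increased bound. All values of $w'$ on sets are integers between $0$ and $n^2/\varepsilon$. So there are $(n/\varepsilon)^{O(1)}$ iterations and $(n/\varepsilon)^{O(1)}$ profiles, with no cap needed, while each bag has at most $25^k$ labelings.

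For the second claim, let $\mu$ be the largest vertex weight, which we may assume is positive. The weighted cliquewidth $m^*$ lies between $\mu$ and $n\mu$. Take $W=\emptyset$ and try $m=\mu(1+\varepsilon)^j$ for $j=0,1,\dots$ The first success has $m\le(1+\varepsilon)m^*$, so its cliques weigh at most $(2+\varepsilon)(1+\varepsilon)m^*\le(2+4\varepsilon)m^*$. Now replace $\varepsilon$ by $\varepsilon/4$. $\square$

For any $\alpha>1$, choosing $\varepsilon\le\alpha-1$ keeps the first bound below $(2\alpha+1)m$ when $w(W)<(\alpha+1)m$. The second claim is [BG96, Theorem 5], which is only outlined there, with $2+\varepsilon$ as its constant factor.

## 6 Discussion

The guarantee rests on one choice of a node in an optimal junction tree and one exchange of cuts. In comparison with [BG96], the proof needs no multiway cut approximation, no linear programming, no flows, and no division of the search into two procedures. In comparison with [Ko21], it shares the exchange argument and the dynamic programming, but it does not re-root, copy, glue or prune trees, and it needs no rule for breaking ties.

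The reason for this saving is that each listed vertex owns exactly one clique. When a tree is copied, one large bag may become several, and one has to prove that large bags do not multiply. On a list nothing is duplicated, so the weak inequality of Lemma 2 suffices.

We have not tried to optimize the complexity. For $W=\emptyset$, the tree in Lemma 1 may be rooted at a leaf, which makes $A_3$ unnecessary and lowers the base 25 to 16. The dependence on $n$ remains cubic. The factor 5 variant in [BG96] is quadratic and the algorithms of [Ko21, BFK24] are linear, in each case with a larger exponential factor.

## References

[Am10] E. Amir. Approximation algorithms for treewidth. *Algorithmica* 56, 2010.

[BD02] P. Bellenbaum and R. Diestel. Two short proofs concerning tree-decompositions. *Combinatorics, Probability and Computing* 11, 2002.

[BDD+16] H. L. Bodlaender, P. G. Drange, M. S. Dregi, F. V. Fomin, D. Lokshtanov and M. Pilipczuk. A $c^kn$ 5-approximation algorithm for treewidth. *SIAM Journal on Computing* 45, 2016. arXiv:1304.6321.

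[BFK24] M. Belbasi, M. Fürer and M. Kumar. Optimized 2-approximation of treewidth. arXiv:2411.16918, 2024.

[BG96] A. Becker and D. Geiger. A sufficiently fast algorithm for finding close to optimal junction trees. *Proc. UAI*, 1996. arXiv:1302.3558.

[CKL+21] M. Cygan, P. Komosa, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, S. Saurabh and M. Wahlström. Randomized contractions meet lean decompositions. *ACM Transactions on Algorithms* 17, 2021. arXiv:1810.06864.

[GVY94] N. Garg, V. V. Vazirani and M. Yannakakis. Multiway cuts in directed and node weighted graphs. *Proc. ICALP*, 1994.

[Ko21] T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *Proc. FOCS*, 2021. arXiv:2104.07463 (numbering of the June 2021 version).

[LS88] S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B* 50, 1988.

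[RS86] N. Robertson and P. D. Seymour. Graph minors II. Algorithmic aspects of tree-width. *Journal of Algorithms* 7, 1986.

[RS95] N. Robertson and P. D. Seymour. Graph minors XIII. The disjoint paths problem. *Journal of Combinatorial Theory B* 63, 1995.

[RSV04] B. Reed, K. Smith and A. Vetta. Finding odd cycle transversals. *Operations Research Letters* 32, 2004.

[RTL76] D. J. Rose, R. E. Tarjan and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing* 5, 1976.

[TY84] R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing* 13, 1984.
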